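# The price of a unique optimum in smoothing parameter selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria for choosing the smoothing parameter of a penalized least squares fit sometimes have several local optima. We ask what it costs to prevent this. We consider all criteria that are quadratic in the data up to a monotone transformation, a class that includes generalized cross-validation, restricted maximum likelihood, AIC and ordinary cross-validation. We assume normal errors and at least as many residual degrees of freedom as penalized coefficients. Suppose that the eigenvalues of the design relative to the penalty decay like $i^{-\rho}$, with $\rho>1/2$, and that the optimal risk diverges at a given rate. Among quadratic criteria having a single local optimum with probability tending to one, we find the smallest worst-case asymptotic ratio of the loss of the selected fit to that of the best fit. The ratio is 1 if $\rho\le1$ and exceeds 1 otherwise. It is about 1.266 at the cubic spline rate $\rho=4$, and tends to 2 as $\rho\to\infty$. For arbitrary eigenvalues we also give two criteria with a unique optimum for every nondegenerate data set. One satisfies an oracle inequality with leading constant 2 and a remainder of the order of the square root of the basis dimension. The other has a larger absolute constant and a bounded remainder.

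**Keywords:** Asymptotic efficiency; Generalized cross-validation; Multiple optima; Oracle inequality; Restricted maximum likelihood; Roughness penalty

## 1 Introduction

The smoothing parameter $\lambda$ of a roughness penalty method is most often chosen by generalized cross-validation (GCV; Craven and Wahba, 1979) or by restricted maximum likelihood (REML). GCV and its relative $C_p$ are asymptotically efficient: under mild conditions, the fit they select is nearly as accurate as the best fit in the family (Li, 1986; Kneip, 1994). REML can fail even to attain the best rate (Wahba, 1985). Nevertheless it is often preferred, partly because it appears less prone to multiple optima (Reiss and Ogden, 2009; Wood, 2011).

Reiss and Ogden (2009) asked when these two criteria have a unique optimum, a situation that they called well behaved. They proved uniqueness when certain eigenvalues of the design are all equal, and suggested that variation among these eigenvalues is a source of instability. Stephenson *et al.* (2021) proved quasiconvexity of leave-one-out cross-validation for nearly equal eigenvalues and low noise. Gross *et al.* (2012) counted the complex solutions of likelihood equations in variance component models. Each of these results concerns a given criterion. They leave open whether some better criterion might have the efficiency of GCV without its multiple optima.

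We answer this question for a class that contains the standard criteria. Our starting point is a feature of Reiss and Ogden's common framework: the equations for both GCV and REML are quadratic in the data. We show that, for spline-like designs, no well-behaved quadratic criterion is efficient, and we determine the exact minimum loss of efficiency. The loss is positive precisely when the eigenvalues decay at a power faster than $1/i$. This gives a sharp form to the suggestion that the spread of the eigenvalues matters.

Our constructions draw on earlier ideas. The discrepancy principle of inverse problems has a unique root. Gfrerer (1987) improved its rates by changing the power of the residual operator, and Blanchard and Mathé (2012) and Stankewitz (2020) reduced its variability by weighting the residuals. It is well known that equating the true squared bias and variance costs at most a factor of 2. Blanchard *et al.* (2018) use this benchmark to obtain oracle inequalities under conditions on the spectrum; see also Jahn (2022). To our knowledge, neither the lower bounds nor the matching constructions below have appeared before.

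Sections 2 and 3 describe the model and the class of criteria. Section 4 gives the lower bound, and shows that efficient criteria of the usual diagonal form have arbitrarily many local minima. Section 5 constructs a criterion that attains the bound. Section 6 treats criteria that are well behaved for all data, and Section 7 discusses the scope of the results. The proofs are in the appendices.

## 2 The model and its assumptions

We consider the model
$$y=X\beta+Zu+\varepsilon ,$$
where $X$ is $n\times p$ and $Z$ is $n\times q$. It is fitted by minimizing $\|y-X\beta-Zu\|^2+\lambda u^TWu$. Our standing assumptions are as follows.

1. $X$ and $Z$ have full column rank, $X^TZ=0$, and $W$ is positive definite.
2. The vectors $\beta$ and $u$ are fixed, and $\varepsilon\sim N(0,\sigma^2I)$.
3. The residual degrees of freedom $\nu=n-p-q$ satisfy $\nu\ge q$.

Let $\gamma_1\ge\dots\ge\gamma_q$ be the positive eigenvalues of $ZW^{-1}Z^T$, with orthonormal eigenvectors $e_1,\dots,e_q$. Then
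$$y_{(i)}=e_i^Ty=\sigma(\mu_i+z_i),$$
where $\mu_i=e_i^TZu/\sigma$ and the $z_i$ are independent standard normal variables. The *mean* $\mu$ can be any vector in $\mathbb R^q$. Let $s^2\sim\sigma^2\chi^2_\nu/\nu$ be the residual mean square of the unpenalized fit.

Write $h_i=\gamma_i/(\lambda+\gamma_i)$ and $d_i=1-h_i$, for $0\le\lambda\le\infty$. The fitted smooth term is $Z\hat u=\sum_ih_iy_{(i)}e_i$. Its loss $L(\lambda)=\|Z\hat u-Zu\|^2/\sigma^2$ has expectation
$$R(\lambda)=B(\lambda)+V(\lambda),\qquad B(\lambda)=\sum_id_i^2\mu_i^2,\qquad V(\lambda)=\sum_ih_i^2 .$$
Put $R^*=\min_\lambda R(\lambda)$, and note that $R^*\le R(0)=q$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

For asymptotic statements the design and the mean depend on $n$. We fix numbers $k=k_n\to\infty$, and call a sequence of means a *$k$-sequence* if $R^*/k$ is bounded away from $0$ and $\infty$. One may think of $k$ as the order of the effective degrees of freedom. Some results need a further assumption.

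4. For some $\rho>1/2$, and after rescaling $W$ if necessary, $i^\rho\gamma_i$ is bounded uniformly in $i$ and $n$. Moreover $q/k\to\infty$, and $k^\rho\gamma_{\lceil xk\rceil}\to x^{-\rho}$ for every $x>0$.

This is the familiar behaviour of spline eigenvalues, with $\rho=2m$ for a penalty on the $m$th derivative (cf. Speckman, 1985).

## 3 Quadratic criteria: a common framework

A *quadratic criterion* is a function $Q(\lambda;y)$, continuous in $\lambda\in(0,\infty)$, that is a polynomial of degree at most 2 in $y$ for each $\lambda$. Its coefficients may depend in any way on the design, on $k$, and even on $\sigma$. It selects a global minimizer $\hat\lambda$, with $0$ and $\infty$ allowed as limits. We call it *diagonal* if
$$Q(\lambda;y)=\sum_ia_i(\lambda)y_{(i)}^2+a_0(\lambda)s^2+b(\lambda).$$

Let $P_\lambda$ be the identity minus the hat matrix. Up to monotone transformations, GCV and REML minimize
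$$\frac{y^TP_\lambda^2y}{(\operatorname{tr}P_\lambda)^2}\qquad\text{and}\qquad\frac{y^TP_\lambda y}{(\prod_id_i)^{1/(n-p)}} ,$$
so both are diagonal. So are $C_p$, AIC, BIC, and versions of these with inflated degrees of freedom. Leave-one-out and multifold cross-validation are quadratic, though in general not diagonal. Some restriction on the form of a criterion is necessary, since every selection rule $\hat\lambda(y)$ is the unique minimizer of $|V(\lambda)-V\{\hat\lambda(y)\}|$.

We say that $Q$ is *well behaved at $y$* if it is strictly decreasing on $(0,\hat\lambda)$ and strictly increasing on $(\hat\lambda,\infty)$, where $\hat\lambda$ may be $0$ or $\infty$. It is *asymptotically well behaved* if this holds with probability tending to 1 along every $k$-sequence.

The *inefficiency* of a criterion is the infimum of the numbers $c$ such that
$$\Pr\{L(\hat\lambda)>c\min_\lambda L(\lambda)\}\to0\quad\text{along every $k$-sequence.}$$
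An *efficient* criterion is one whose inefficiency is 1. Appendix A shows that $\sup_\lambda|L(\lambda)/R(\lambda)-1|\to0$ in probability, so we may equally well compare $R(\hat\lambda)$ with $R^*$.

## 4 Can a well-behaved criterion be efficient?

For $\rho>1$ define
$$x_\rho=\frac{3+\sqrt{8\rho+1}}{4(\rho-1)},\qquad A_\rho=\frac{x_\rho^{-1/\rho}(1+x_\rho)^2}{1+2x_\rho},\qquad 
\kappa_\rho=\max_{x\ge x_\rho}\left\{\Big(\frac{x}{1+x}\Big)^2+\frac{x^{-1/\rho}}{A_\rho}\right\},\tag{1}$$
and put $\kappa_\rho=1$ for $\rho\le1$. Appendix B shows that $\kappa_\rho>1$ for $\rho>1$, and that $\kappa_\rho\to2$ as $\rho\to\infty$. For penalties on the first, second and third derivatives we have $\kappa_2\approx1.083$, $\kappa_4\approx1.266$ and $\kappa_6\approx1.388$.

**Theorem 1** *Under Assumptions 1–4 with $\rho>1$, every asymptotically well-behaved quadratic criterion has inefficiency at least $\kappa_\rho$.*

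To see where the constant comes from, take $\rho=4$ and a mean with a single nonzero coordinate $\mu_i$. At a critical amplitude, the limiting risk curve has two equally good minima, at $\lambda\approx0.73\gamma_i$ and at $\lambda=\infty$. Between them, near $\lambda=19\gamma_i$, the risk is 26.6% higher. A criterion with inefficiency below $\kappa_4$ must jump over this hump as the amplitude grows.

Such a jump is not in itself a contradiction, because a well-behaved criterion can be almost flat over a range of $\lambda$. The point of the proof is that a quadratic criterion cannot be flat selectively. If it skips a range of $\lambda$ for the means just described, it must also skip that range for other means that require it.

For diagonal criteria, efficiency is incompatible with any bound on the number of optima.

**Theorem 2** *Suppose that Assumptions 1–4 hold with $\rho>1$, and let $Q$ be an efficient diagonal criterion. For every $N$ there is a $k$-sequence along which the probability that $Q$ has more than $N$ local minima does not tend to 0.*

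Thus no diagonal modification of GCV can keep the number of local minima bounded while remaining efficient.

## 5 Attaining the bound by convexifying $C_p$

It is convenient to index the fits by $v=V(\lambda)$, which decreases from $q$ to $0$ as $\lambda$ increases. Up to an additive term free of $\lambda$, the $C_p$ criterion is
$$\sum_i(y_{(i)}^2-s^2)\,d_i^2(v)+s^2v .$$
The idea is to replace each $d_i^2$ by its greatest convex minorant $b_i$ on $[0,q]$. The expected criterion is then convex in $v$ for every mean.

Let $\phi_i=-b_i'$ on $(0,q)$, and $\phi_i=0$ on $[q,\infty)$. The cost of the replacement is measured by
$$\kappa(v)=\max_i\frac{d_i^2(v)+v\phi_i(v)}{b_i(v)+v\phi_i(v)},\qquad0<v<q .\tag{2}$$
This depends only on the eigenvalues, and always lies in $[1,2]$. It equals 1 when the eigenvalues are all equal, since $d_i^2(v)=\{1-(v/q)^{1/2}\}^2$ is then convex.

Convexity in expectation does not stop the noise from creating local minima on flat stretches, so we smooth and tilt the slopes. For $0<\delta\le1/16$ let $M=\delta^{-7}$ and $\mathcal T=\mathcal T_1+\mathcal T_2$, where
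$$\mathcal T_1\phi(v)=\frac1\delta\int_{ve^{-\delta}}^v\phi(w)\frac{dw}w,\qquad\mathcal T_2\phi(v)=\delta\int_v^\infty\Big(\frac wv\Big)^{1/4}\phi(w)\frac{dw}w .$$
Define the diagonal criterion
$$Q_\delta=\begin{cases}s^2(2M-v),&v<M,\\[2pt] s^2v-\sum_i(y_{(i)}^2-s^2)\int_M^v\mathcal T\phi_i(w)\,dw,&v\ge M .\end{cases}$$
The next result holds in finite samples, for any eigenvalues.

**Theorem 3** *Under Assumptions 1–3, for every $\mu\ne0$ the following holds with probability at least $1-C\delta$. The criterion $Q_\delta$ is well behaved, and*
$$R(\hat\lambda)\le(1+C\sqrt\delta)\,\bar\kappa R^*+\delta^{-7},\qquad\text{where}\quad\bar\kappa=\sup_{0<v<q,\ v\le2R^*}\min\{\kappa(v),\,1+v/R^*\}\le2 .$$

Together, Theorems 1 and 3 give the exact price of a unique optimum.

**Corollary 1** *Under Assumptions 1–4, the smallest inefficiency of an asymptotically well-behaved quadratic criterion is $\kappa_\rho$. It is attained by $Q_\delta$ whenever $\delta\to0$ and $\delta^7k\to\infty$. In particular, such a criterion can be efficient if and only if $\rho\le1$.*

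## 6 Criteria with a unique optimum for every data set

Let $\omega(d)=3d^2-2d^3$ and $S(\lambda)=\sum_i\omega(h_i)$. For $0\le a<1$ define
$$\Omega_i(\lambda)=\int_0^\lambda S(l)^{-a}\,d\omega\{d_i(l)\},$$
and choose $\hat\lambda$ to solve
$$\sum_i\Omega_i(\lambda)\,y_{(i)}^2=\frac{q^{1-a}}{1-a}\,s^2 ,\tag{3}$$
with $\hat\lambda=\infty$ if there is no solution. Each $\Omega_i$ increases strictly from 0. Integrating the difference between the two sides of (3) over $\lambda$ therefore gives a diagonal criterion that is well behaved at every $y$ outside the column space of $X$.

For $a=0$, equation (3) is simply
$$3y^TP_\lambda^2y-2y^TP_\lambda^3y=(n-p)s^2 .$$
These are the same two quadratic forms that appear in Reiss and Ogden's equation for the stationary points of GCV.

**Theorem 4** *Under Assumptions 1–3, for all eigenvalues and every mean,*

*(i) if $a=0$ then $L(\hat\lambda)\le2R^*+\Delta$, where $\Delta\ge0$ and $E\Delta\le C\sqrt q$;*

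*(ii) if $a=2/3$ then $EL(\hat\lambda)\le C(R^*+1)$.*

No quadratic criterion that is well behaved at all such $y$ can satisfy (i), for all designs, with a constant smaller than 2. This follows from Theorem 1 on taking $\gamma_i=i^{-\rho}$, $k=q^{2/3}$ and $\rho$ large. Part (ii) shows that uniqueness need never cost anything in the rate of convergence, however large the basis.

## 7 Discussion

Multiple optima are often read as evidence against the criterion that produced them. For spline-like designs, Theorem 1 shows that every efficient quadratic criterion has them. Theorems 3 and 4 show that they can be removed at a bounded cost, so the slower rate that REML can incur is not a necessary price of good behaviour.

Our lower bounds are worst-case statements about the loss, in probability. They do not say that a well-behaved criterion loses the factor $\kappa_\rho$ for every function. Nor do they cover methods that average several fits, for which Bellec and Yang (2020) obtain bounded regret from a convex program. The criterion $Q_\delta$ was built to establish sharpness, and its constants are not meant for practical use. Equation (3) is easy to solve, but we have not studied it numerically.

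If uniqueness is required for all data, Theorems 1 and 4 place the best inefficiency between $\kappa_\rho$ and 2 when $\sqrt q=o(k)$. Its value for a given $\rho$ remains open, as does the corresponding problem with several smoothing parameters.

## Appendix A: A maximal inequality

In the appendices we take $\sigma=1$. The following lemma is a version of the usual chaining bound for ordered smoothers (Kneip, 1994; Bellec and Yang, 2020).

**Lemma 1** *Let $\xi_i=\pm z_i$ for all $i$, with fixed signs, or let $\xi_i=z_i^2-1$ for all $i$. Let $a(t)\in[0,\infty)^q$ be continuous on an interval, with coordinates all nondecreasing or all nonincreasing. For $\epsilon>0$ put*
$$\Delta_\epsilon=\sup_t\Big\{\Big|\sum_ia_i(t)\xi_i\Big|-\epsilon\|a(t)\|^2\Big\}_+ .$$
*Then $\Pr(\Delta_\epsilon>x)\le C(\epsilon x)^{-4}$ for all $x>0$, and hence $E(\epsilon\Delta_\epsilon)^3\le C$.*

*Proof.* Let $Y(t)=\sum_ia_i(t)\xi_i$. By the Marcinkiewicz–Zygmund inequality and monotonicity,
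$$E|Y(t)-Y(t')|^8\le C\|a(t)-a(t')\|^8\le C\big|\,\|a(t)\|^2-\|a(t')\|^2\big|^4 .$$
Likewise $E|Y(t)|^8\le C\|a(t)\|^8$. Kolmogorov's chaining inequality, with $\|a(t)\|^2$ as the time variable, gives
$$E\sup_{\|a(t)\|^2\le r}|Y(t)|^8\le Cr^4 .$$
If $\Delta_\epsilon>x$, then for some $j\ge0$ the supremum of $|Y|$ over $\|a\|^2\le2^{j+1}x/\epsilon$ exceeds $2^jx$. This has probability at most $C2^{-4j}(\epsilon x)^{-4}$. Now sum over $j$. □

We have
$$L-R=-2\sum_id_i\mu_iz_i+2\sum_id_i^2\mu_iz_i+\sum_ih_i^2(z_i^2-1),$$
and each of the three coefficient vectors has squared norm at most $R(\lambda)$. Hence
$$\Pr\{|L(\lambda)-R(\lambda)|>x+\epsilon R(\lambda)\text{ for some }\lambda\}\le C(\epsilon x)^{-4}.\tag{4}$$
Taking $x=\epsilon R^*$ shows that $\sup_\lambda|L/R-1|\to0$ in probability whenever $R^*\to\infty$.

## Appendix B: The limiting risk curves

Suppose that Assumption 4 holds. Write $\lambda=k^{-\rho}e^t$ and $D(t)=e^t/(1+e^t)$. By dominated convergence,
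$$V(\lambda)/k\to\int_0^\infty(1+e^tx^\rho)^{-2}dx=c_\rho e^{-t/\rho},\tag{5}$$
where $0<c_\rho<\infty$. By monotonicity, the convergence is uniform on $[t_0,\infty]$ for every real $t_0$.

Given distinct reals $\theta_j$ and a finite vector $x\neq0$, consider the mean with coordinate $(c_\rho k)^{1/2}x_j$ at index $\lceil e^{-\theta_j/\rho}k\rceil$ for each $j$, and zeros elsewhere. For this mean,
$$\frac{R(k^{-\rho}e^{t_n})}{c_\rho k}\to r(t;x)=\sum_jx_j^2D(t-\theta_j)^2+e^{-t/\rho}\qquad\text{whenever }t_n\to t\in[-\infty,\infty].\tag{6}$$
Consequently $R^*/(c_\rho k)\to r^*(x)=\min_tr(t;x)>0$, so these means form a $k$-sequence.

With one component, $r(\cdot\,;x)$ is a multiple of a translate of
$$r_A(t)=AD(t)^2+e^{-t/\rho}$$
for some $A>0$. The derivative $r_A'(t)$ has the sign of $Af(t)-1$, where
$$f(t)=2\rho D(t)^2\{1-D(t)\}e^{t/\rho},\qquad(\log f)'=2+1/\rho-3D .$$

**Lemma 2** *(i) For all $A>0$ and $t'\le t\le t''\le\infty$, we have $r_A(t)\le\kappa_\rho\max\{r_A(t'),r_A(t'')\}$.*

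*(ii) If $\rho>1$, then $\kappa_\rho>1$, and there is a real $t^\circ$ such that $r_A(t^\circ)\ge\kappa_\rho\min_tr_A(t)$ for all $A>0$.*

*Proof.* If $\rho\le1$ then $f$ is increasing, so $r_A$ has no local maximum and (i) holds.

Let $\rho>1$. Then $f$ is strictly log-concave and vanishes at $\pm\infty$. For $A\le1/\max f$ the function $r_A$ is decreasing. For larger $A$ it falls to a local minimum value $r^-(A)$, rises to a local maximum value $r^+(A)$, and then falls to $A$. If $r_A(t)$ exceeds both $r_A(t')$ and $r_A(t'')$, the local maximum lies between $t'$ and $t''$. In that case
$$\frac{r_A(t)}{\max\{r_A(t'),r_A(t'')\}}\le\min\Big\{\frac{r^+(A)}{r^-(A)},\frac{r^+(A)}A\Big\}.\tag{7}$$
The derivative of $\log r^\pm$ with respect to $\log A$ is $AD^2/r_A$, evaluated at the corresponding stationary point. This fraction is less than 1 and increases with $t$. Thus the first ratio on the right of (7) increases with $A$, and the second decreases.

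Differentiation shows that $e^{-t/\rho}/\{1-D(t)^2\}$ has minimum $A_\rho$, attained only at $t_\rho=\log x_\rho$. Hence $r_{A_\rho}\ge A_\rho$, with equality exactly at $t_\rho$ and $\infty$. At $A=A_\rho$ both ratios in (7) therefore equal $\kappa_\rho$, and $\kappa_\rho>1$. This proves (i).

For (ii), let $t^\circ>t_\rho$ be the local maximizer of $r_{A_\rho}$. The ratio $r_A(t^\circ)/r_A(\infty)$ decreases with $A$, and $r_A(t^\circ)/r_A(t_\rho)$ increases with $A$. Both equal $\kappa_\rho$ at $A_\rho$, so one of them is always at least $\kappa_\rho$. □

Each of the two terms maximized in (1) is at most 1, so $\kappa_\rho\le2$. The minimizing property of $A_\rho$ gives $\limsup A_\rho\le1$ as $\rho\to\infty$. Evaluating (1) at a large fixed $x$ then shows that $\kappa_\rho\to2$.

## Appendix C: Proofs of Theorems 1–4 and Corollary 1

The first two proofs use the following device. Suppose that countably many sequences of events, each determined by the error vector, have probabilities tending to 1. Then there are fixed error vectors $\varepsilon_n$ for which each of the events occurs for all large $n$. Indeed, if $J_n\to\infty$ slowly enough, the first $J_n$ events have a nonempty intersection. In both proofs we take $\beta=0$ and regard $Q$ as a function of $t$.

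### Proof of Theorem 1

Suppose that $Q$ is asymptotically well behaved and has inefficiency less than some $c<\kappa_\rho$.

*Step 1: a limiting selection rule.* Use the means of (6) with two components, at positions $0$ and $\theta$, for all rational $\theta\neq0$ and all rational $x=(x_1,x_2)\ne0$. Fix error vectors such that, for each $(\theta,x)$ and all large $n$, the criterion is well behaved and $R(\hat\lambda)\le cR^*$. Pass to a diagonal subsequence along which the selected value of $t$ converges to some $T_\theta(x)\in[-\infty,\infty]$ for each $(\theta,x)$. By (6),
$$r\{T_\theta(x);x\}\le c\,r^*(x).\tag{8}$$
Since $r^*(x)\le\|x\|^2$, we have $e^{-T_\theta(x)/\rho}\le c\|x\|^2$. On the other hand $r^*(x)=o(\|x\|^2)$ as $\|x\|\to\infty$, whereas $r(t;x)/\|x\|^2$ is bounded away from 0 on any range $t\ge t_0$. Thus, for each $\theta$,
$$T_\theta(x)\to\infty\ \text{ as }x\to0,\qquad T_\theta(x)\to-\infty\ \text{ as }\|x\|\to\infty .\tag{9}$$

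The value $T(x_1)=T_\theta(x_1,0)$ does not depend on $\theta$. For $b$ large, it is bounded on the rationals in $[b,b+1]$. Hence there is a real $\tau$, every neighbourhood of which contains $T(x_1)$ for infinitely many $x_1$.

*Step 2: means for which $\tau$ must be avoided.* Choose $\eta>0$ with $e^{-4\eta}\kappa_\rho>c$, and a rational $\theta\ne0$ with $|\tau-\theta-t^\circ|<\eta$. Let $\mathcal K$ be the cone $\{x:|x_1|<\epsilon x_2\}$.

We have $|(\log r_A)'|\le2$. So for $x\in\mathcal K$ and $|t-\tau|<\eta$, Lemma 2(ii) gives
$$r(t;x)\ge r_{x_2^2}(t-\theta)\ge e^{-4\eta}\kappa_\rho\min r_{x_2^2}.$$
Also $D(t')\le e^{|\theta|}D(t'-\theta)$ for all $t'$, so
$$r^*(x)\le(1+\epsilon^2e^{2|\theta|})\min r_{x_2^2}.$$
For small enough $\epsilon$, (8) therefore implies that
$$|T_\theta(x)-\tau|\ge\eta\quad\text{for all rational }x\in\mathcal K.\tag{10}$$

*Step 3: two ellipses.* Choose $\tau-\eta<t_1<t_1'<\tau<t_2<t_2'<\tau+\eta$. For $j=1,2$, the increment of $Q$ from $t_j$ to $t_j'$ is a polynomial of degree at most 2 in $x$. At a rational $x$, it is eventually negative if $T_\theta(x)>t_j'$, and eventually positive if $T_\theta(x)<t_j$.

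Scale the polynomial so that its coefficient vector has norm 1, and pass to a convergent subsequence. The limit is a nonzero polynomial $\pi_j$ such that
$$T_\theta(x)>t_j'\ \Rightarrow\ \pi_j(x)\le0,\qquad T_\theta(x)<t_j\ \Rightarrow\ \pi_j(x)\ge0 .\tag{11}$$
By (9) and continuity, $\pi_j\le0$ near the origin and $\pi_j\ge0$ outside a bounded set. Thus $\{\pi_j<0\}$ is nonempty and bounded. The quadratic part of $\pi_j$ must then be positive definite, since otherwise $\pi_j$ would be negative on a half-line. So $\{\pi_j\le0\}$ is a solid ellipse with the origin in its interior.

By (10), (11) and continuity, $\pi_1\pi_2\ge0$ on $\mathcal K$. Every ray from the origin in $\mathcal K$ therefore leaves the two ellipses at the same point. Distinct ellipses share at most four boundary points, so the two coincide.

By the choice of $\tau$, infinitely many $x_1$ satisfy $t_1'<T(x_1)<t_2$. For these, (11) gives $\pi_1(x_1,0)\le0\le\pi_2(x_1,0)$, so $(x_1,0)$ lies on the common boundary. But a line meets the boundary of an ellipse at most twice, a contradiction. □

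### Proof of Theorem 2

Suppose that, along every $k$-sequence, $Q$ has at most $N$ local minima with probability tending to 1. A continuous function with at most $N$ local minima is piecewise strictly monotone, with at most $N'=2N+1$ turning points.

*Step 1: choice of the means.* We parametrize the means of (6) by $A_j=x_j^2$. The derivative of $r$ in $t$ has the sign of the affine function
$$\ell_t(A)=\sum_jA_je^{\theta_j/\rho}f(t-\theta_j)-1 .$$
Since $f$ vanishes at $\pm\infty$, we can choose widely spaced $\theta_1,\dots,\theta_J$ and a positive rational vector $A^\circ$ such that $\ell_t(A^\circ)$ has strictly alternating signs at points $\tau_0<\dots<\tau_{2N'+1}$. Add a further position $\theta_0>\tau_{2N'+1}-t_\rho$, and give $A^\circ$ a positive rational coordinate there, small enough to preserve these signs. Choose also a small positive rational $A^\dagger$ with $\ell_{\tau_l}(A^\dagger)<0$ for all $l$. All these conditions survive small changes in the $\tau_l$.

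Fix error vectors and a subsequence such that the following hold for every positive rational $A$:

- the variables $y_{(i)}^2/(c_\rho k)$ at the chosen indices converge to $A$;
- the selected value of $t$ converges to a minimizer $T(A)$ of $r$;
- the number of turning points, at most $N'$, and the direction of the first monotone piece are eventually constant;
- the turning points converge in $[-\infty,\infty]$.

Move the $\tau_l$ slightly so that they avoid the countably many limits of turning points. For each rational $A$, the criterion is then eventually strictly monotone on a fixed neighbourhood of $\tau_l$, in a fixed direction $\chi_l(A)=\pm1$. As $l$ increases, $\chi_l(A)$ changes sign at most $N'$ times.

*Step 2: means for which $\tau=\tau_l$ is optimal.* Consider the point of the hyperplane $\ell_\tau=0$ at which only $A_0$ is nonzero. Since $\tau-\theta_0<t_\rho$ and $f'>0$ on $(-\infty,t_\rho]$, we have $1/f(\tau-\theta_0)>A_\rho$. By the proof of Lemma 2, $\tau$ is then the unique global minimizer of $r$, and the second derivative there is positive. These properties persist at nearby points of the hyperplane. They therefore hold on a nonempty, relatively open subset $U$ of the hyperplane that lies in the open positive orthant.

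*Step 3: the slope of $Q$ at $\tau$.* Because $Q$ is diagonal, an increment of $Q$ is an affine function of the rescaled squares $y_{(i)}^2/(c_\rho k)$ at the chosen indices. Call $\pi$ a *limit increment* if it is a limit of such functions, normalized as before, as $n\to\infty$ and both ends of the interval tend to $\tau$. Then $\chi_l(A)\pi(A)\ge0$ for every positive rational $A$. Hence any two limit increments have a nonnegative product on the orthant.

Let $A^*\in U$, and take rational $A^{(m)}\to A^*$, so that $T(A^{(m)})\to\tau$. For each $m$ take $n$ sufficiently large, and consider the intervals of length $1/m$ on either side of the selected value for $A^{(m)}$. These yield limit increments with $\pi^-(A^*)\le0\le\pi^+(A^*)$.

Since their product is nonnegative, one of them vanishes at the interior point $A^*$, and so changes sign across a hyperplane through $A^*$. Every limit increment must then be a positive multiple of this one. As $A^*\in U$ was arbitrary, the limit increments vanish on $U$, and are nonzero multiples of $\ell_\tau$.

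It follows that
$$\chi_l(A^\circ)\chi_l(A^\dagger)=-\operatorname{sgn}\ell_{\tau_l}(A^\circ).$$
The right side changes sign $2N'+1$ times and the left side at most $2N'$ times, a contradiction. □

### Proof of Theorem 3

If $q\le M$ then $Q_\delta$ is well behaved, $\hat\lambda=0$ and $R(\hat\lambda)=q\le M$. We may therefore assume that $q>M$.

*Step 1: the convex minorants.* The function $d_i^2$ decreases from 1 to 0 on $[0,q]$ and is differentiable in the interior. So $\phi_i$ is positive, continuous and nonincreasing on $(0,q)$. The tangent to $b_i$ at $v$ touches $d_i^2$ at points $v_1\le v\le v_2$. Thus
$$m_i(v)=b_i(v)+v\phi_i(v)=\min_w\{d_i^2(w)+w\phi_i(v)\},\tag{12}$$
with the minimum attained at both $v_1$ and $v_2$. In particular $d_i^2(v)\le m_i(v)$ and $v\phi_i(v)\le m_i(v)\le1$, which shows that $\kappa(v)\le2$.

Taking $w=2v-q$ in (12), and using $d_i(w)\le q-w$, gives $\phi_i(v)\le4(q-v)$ for $v>q/2$. Hence $\phi_i$ is also continuous at $q$.

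Taking $w=v_2$ gives $\phi_i(v)\le\{1-d_i^2(v_2)\}/v_2\le2h_i(v_2)/v_2$. Group the indices $i$ according to the interval $[2^jv,2^{j+1}v)$ that contains $v_2$. Since $\sum_ih_i^2(w)=w$, we obtain
$$\max_i\phi_i(v)\le\frac1v,\qquad\sum_i\phi_i(v)^2\le\sum_{j\ge0}\frac{4\cdot2^{j+1}v}{(2^jv)^2}=\frac{16}v .\tag{13}$$

Let $g(v)=\sum_i\mu_i^2\phi_i(v)$. By (12),
$$\sum_i\mu_i^2m_i(v)\le\min_w\{B(w)+wg(v)\}\le\max\{1,g(v)\}R^* .$$
The left side is at least each of $B(v)$, $vg(v)$ and $\{B(v)+vg(v)\}/\kappa(v)$. Writing $g=g(v)$, we conclude that for $0<v<q$,
$$B(v)\le\max(1,g)R^*,\qquad v\le\max(1,1/g)R^*,\qquad R(v)\le\kappa(v)\max(g,1/g)R^* .\tag{14}$$

*Step 2: the noise.* Let $\hat g=\sum_i(y_{(i)}^2-s^2)\phi_i$, so that $dQ_\delta/dv=s^2-\mathcal T\hat g(v)$ for $v>M$. We have
$$\hat g-g=2\sum_i\mu_i\phi_iz_i+\sum_i\phi_i(z_i^2-1)-(s^2-1)\sum_i\phi_i .$$
For $w\ge w_0$, (13) bounds the squared norms of the first two coefficient vectors by $g(w)/w_0$ and $16/w_0$. It also gives $\sum_i\phi_i(w)\le4(q/w_0)^{1/2}$. Apply Lemma 1 to the first two sums, and Chebyshev's inequality with $\nu\ge q$ to the third. This gives
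$$\Pr[\,|\hat g(w)-g(w)|>\epsilon\{1+g(w)\}\text{ for some }w\ge w_0]\le C/(\epsilon^2w_0).$$
Take $w_0=2^{j-1}M$ and $\epsilon=2^{-j/3}\delta^3$, and sum over $j\ge0$. With probability at least $1-C\delta$, we then have
$$|\hat g(w)-g(w)|\le\delta^3(M/w)^{1/3}\{1+g(w)\}\ \text{ for all }w\ge M/2,\qquad|s^2-1|\le\delta^3 .\tag{15}$$
The last bound uses $\nu>M$. We work on this event from now on.

For $v\ge M$, integrating (15) and using $12\delta\le1$ gives
$$|\mathcal T_1(\hat g-g)|\le2\delta^3(1+\mathcal T_1g),\qquad|\mathcal T_2(\hat g-g)|\le\delta^3(1+\mathcal T_2g).$$
Consequently
$$\mathcal T\hat g\le s^2\ \Rightarrow\ \mathcal Tg\le1+\delta,\qquad\mathcal T\hat g\ge s^2\ \Rightarrow\ \mathcal Tg\ge1-\delta .\tag{16}$$

*Step 3: uniqueness.* For $G=g$ or $\hat g$,
$$-v\frac{d}{dv}\mathcal TG(v)=\delta^{-1}G(ve^{-\delta})-(\delta^{-1}-\delta)G(v)+\tfrac14\mathcal T_2G(v).$$
Put $\Gamma=g(ve^{-\delta})+\mathcal T_2g(v)$, so that $\Gamma\ge\mathcal Tg(v)$. For $G=g$ the right side is at least $\delta\Gamma$, because $g$ is nonincreasing. By Step 2, replacing $g$ by $\hat g$ changes it by at most $5\delta^2(1+\Gamma)$.

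At a zero of $s^2-\mathcal T\hat g$, (16) gives $\Gamma\ge1/2$. The change is then at most $15\delta^2\Gamma<\delta\Gamma$. So $s^2-\mathcal T\hat g$ has a positive derivative at each of its zeros in $[M,q]$, and there is at most one such zero. Since $Q_\delta$ decreases on $[0,M]$, it is well behaved, with minimizer $\hat v\in[M,q]$.

*Step 4: the risk.* If $\hat v<q$, then (16) gives $g(\hat v)\le\mathcal Tg(\hat v)\le1+\delta$. If $\hat v=q$, then $g(\hat v)=B(\hat v)=0$. In either case, by (14),
$$B(\hat v)\le(1+\delta)R^* .$$
Note also that $\mathcal T_2g(v)\le(\delta/v)\int_v^qg\le\delta B(v)/v$.

Suppose first that $\hat v=M$ or $\mathcal T_2g(\hat v)\ge\sqrt\delta$. Then $\hat v\le M+\sqrt\delta B(\hat v)$, and hence $R(\hat v)\le(1+C\sqrt\delta)R^*+M$.

Otherwise (16) gives $g(\hat ve^{-\delta})\ge\mathcal T_1g(\hat v)\ge1-2\sqrt\delta$. By continuity, some $w\in[\hat ve^{-\delta},\hat v]$ satisfies $1-2\sqrt\delta\le g(w)\le1+\delta$. In particular $w<q$. By (14) we have $w\le2R^*$ and
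$$R(\hat v)\le e^\delta R(w)\le(1+C\sqrt\delta)\min\{\kappa(w)R^*,\,R^*+w\}.\qquad\square$$

### Proof of Corollary 1

By Theorems 1 and 3, it suffices to show that $\limsup\bar\kappa\le\kappa_\rho$ along any $k$-sequence. Values $v=o(k)$ give $1+v/R^*\to1$. Passing to subsequences, we need only bound $\kappa(v)$ when $v/k$ is bounded away from $0$ and $\infty$.

Let $i$ attain the maximum in (2), and put $R_i(w)=d_i^2(w)/\phi_i(v)+w$. With $v_1$ and $v_2$ as in (12),
$$\kappa(v)=R_i(v)/R_i(v_1),\qquad R_i(v_1)=R_i(v_2)\ge v_2\ge v,\qquad R_i(v)\le R_i(v_1)+v .$$
Thus $\kappa(v)\le1+v/v_2$, and we may assume that $v_2=O(k)$.

By (5), replacing $V(\lambda)$ by $c_\rho\lambda^{-1/\rho}$ then changes each of the three values of $R_i$ by $o(k)$. It also turns $R_i$ into a multiple of a translate of some $r_A$. Lemma 2(i) now gives $\kappa(v)\le\kappa_\rho+o(1)$. □

### Proof of Theorem 4

Put $B_\omega(\lambda)=\sum_i\omega(d_i)\mu_i^2$. For $d+h=1$ we have $\omega(d)=d^2(1+2h)$ and $\omega(d)+\omega(h)=1$. In particular $B\le B_\omega\le3B$ and $V\le S\le3V$.

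**Lemma 3** *For every $\lambda\in[0,\infty]$, we have $R(\lambda)\le2R^*+|B_\omega(\lambda)-S(\lambda)|$.*

*Proof.* By continuity it is enough to compare $\lambda$ with $\lambda'=r\lambda$, both in $(0,\infty)$. For each component, $d'=rd/(h+rd)$ and $h'=h/(h+rd)$.

Suppose that $r\le1$. Let $c=1$ if $r\le1/2$, and $c=1/3$ otherwise. We claim that
$$d^2-2d'^2\le c\,\omega(d),\qquad h^2-2h'^2\le-c\,\omega(h).\tag{17}$$
For $r\le1/2$, the first inequality follows from $d^2\le\omega(d)$. The second follows from $(h'/h)^2\ge(1-d/2)^{-2}\ge1+d$.

For $r>1/2$, the second inequality follows from $h'\ge h$. For the first, use $d'/d\ge1/(1+h)$ together with
$$1-\frac2{(1+h)^2}\le\frac{1+2h}3 ,$$
which is equivalent to the evident inequality $(1-h)(1+h)^2\le3$.

Multiplying the first inequality in (17) by $\mu_i^2$, adding the second, and summing over $i$ gives $R(\lambda)-2R(\lambda')\le c(B_\omega-S)$. For $r>1$, interchange $d$ with $h$ and $r$ with $1/r$, to obtain $R(\lambda)-2R(\lambda')\le c(S-B_\omega)$. □

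Let $G(\lambda)=\sum_i\Omega_i\mu_i^2$. Since $\sum_i\Omega_i=(q^{1-a}-S^{1-a})/(1-a)$, the left side of (3) minus the right side equals $G-S^{1-a}/(1-a)+Y$, where
$$Y(\lambda)=2\sum_i\Omega_i\mu_iz_i+\sum_i\Omega_i(z_i^2-1)-(s^2-1)\frac{q^{1-a}}{1-a}.$$
Hence, at $\hat\lambda$,
$$|G-S^{1-a}/(1-a)|\le|Y| .\tag{18}$$
This remains true if $\hat\lambda=\infty$, since then $S=0$ and $0\le G\le-Y$. Also $S\ge i\,\omega(h_i)$, so
$$\Omega_i\le\int_0^1(ix)^{-a}dx=\frac{i^{-a}}{1-a}.\tag{19}$$

(i) Here $G=B_\omega$. By Lemma 1, (19) and $\nu\ge q$, we have $|Y|\le Y_0+G/(2\sqrt q)$ for all $\lambda$, where $Y_0\ge0$ and $EY_0\le C\sqrt q$. At $\hat\lambda$, (18) gives $G\le q+|Y|$, and so $|Y|\le2Y_0+\sqrt q$. Lemma 3 now yields
$$R(\hat\lambda)\le2R^*+2Y_0+\sqrt q .$$
The result follows from (4) with $\epsilon=q^{-1/2}$, since $R^*\le q$.

(ii) By (19), $\sum_i\Omega_i^2\le C$ and $\sum_i\Omega_i^2\mu_i^2\le3G$. Lemma 1 and $\nu\ge q$ give $|Y|\le Y_0+G/2$ for all $\lambda$, where $Y_0\ge0$ and $EY_0^3\le C$. By (18), at $\hat\lambda$,
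$$G\le6S^{1/3}+2Y_0,\qquad2S^{1/3}\le G+Y_0 .\tag{20}$$
Let $\lambda^*$ minimize $R$. There is nothing to prove about $R(\hat\lambda)$ if $\hat\lambda=\lambda^*$.

If $\hat\lambda>\lambda^*$, then $V(\hat\lambda)\le R^*$, and $S\le3R^*$ on $[\lambda^*,\hat\lambda]$. The definition of $\Omega_i$ gives
$$B_\omega(\hat\lambda)-B_\omega(\lambda^*)\le(3R^*)^{2/3}G(\hat\lambda).$$
The first inequality in (20) then shows that $B(\hat\lambda)\le C(R^*+Y_0^3)$.

If $\hat\lambda<\lambda^*$, then $B(\hat\lambda)\le R^*$, and at $\hat\lambda$ we have $G\le S^{-2/3}B_\omega\le3R^*S^{-2/3}$. The second inequality in (20) gives $2S\le3R^*+Y_0S^{2/3}$. Hence $V(\hat\lambda)\le S\le C(R^*+Y_0^3)$.

In all cases $R(\hat\lambda)\le C(R^*+Y_0^3)$. Taking expectations and applying (4) with $\epsilon=1$ completes the proof. □
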